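# Feedback Stabilization of Switched Systems: The Computational Price of Removing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time switched linear systems under arbitrary switching, any stabilizing state feedback with memory can be replaced by a static homogeneous one. This paper determines what the replacement can cost. We construct rational systems with two modes and one input that are stabilized by a linear law $u(k)=Kx(k-1)$, but for which every homogeneous static stabilizer solves a hard problem when evaluated at explicit states. With an inverse-polynomial decay margin, it factors integers of a given length. In a fixed dimension, with an exponentially small margin, it decides a PSPACE-complete language on inputs of a given length. For one fixed system, the delayed linear law attains the optimal decay rate, and no computable homogeneous static feedback does. We also prove matching upper bounds. Given a rational plant, a linear dynamic stabilizer, and valid bounds on its overshoot and rate, a static stabilizer can always be constructed in polynomial time if and only if P = PSPACE. If the time may also be polynomial in the inverse margin, the condition becomes P = NP.

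## 1. Introduction

A switched linear system follows one of finitely many linear models, selected at each step by a switching signal. Such systems describe plants subject to faults, packet losses or abrupt parameter changes; see Liberzon (2003). We consider the case in which the designer has no influence on the signal, so that a continuous input must stabilize the state for all signals.

Two families of state feedbacks have been developed for this task. The first keeps the controller linear and gives it memory, either an internal state (Blanchini et al., 2007) or a record of past modes (Lee and Khargonekar, 2009). The second uses no memory and accepts nonlinearity, typically through piecewise linear gains (Hu et al., 2017; Della Rossa et al., 2024; Alves Lima et al., 2025).

Alves Lima et al. (2026) proved that the second family loses no stabilizing power. If a controller that sees the whole history stabilizes the plant, then so does a static feedback that is homogeneous of degree one. When the state can be brought to zero in a fixed time, even static linear gains suffice (Picchiotti et al., 2026). Arbitrary switching matters here: for an unknown but constant plant, static feedback can fail altogether (Shakouri et al., 2026).

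The feedback of Alves Lima et al. (2026) minimizes the value function of an infinite-horizon game, and its numerical construction is left open there. Known hardness results do not settle this matter. They concern stability analysis (Tsitsiklis and Blondel, 1997; Blondel and Tsitsiklis, 2000) or the size of Lyapunov functions (Ahmadi and Jungers, 2016), and a controller that is hard to certify may still be trivial to run. Lower bounds on the size of the policy itself are known in propositional planning (Jonsson and Bäckström, 1996), where neither the dynamics nor the controllers are linear. We therefore ask:

*If a switched linear system is stabilized by a simple controller with memory, is it also stabilized by a memoryless controller of comparable complexity?*

We give negative answers, already for the controller $u(k)=Kx(k-1)$ where $K$ has a single nonzero entry. The following results hold with two modes and one input.

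- With an inverse-polynomial margin, every homogeneous static stabilizer can be forced to factor integers (Theorem 8 and Corollary 9).
- In a fixed dimension, with an exponentially small margin, it can be forced to carry out any polynomial-space computation (Theorem 11). Unconditionally, piecewise linear stabilizers with linear or quadratic switching surfaces can need exponential size (Corollary 12).
- For one fixed plant, homogeneous static feedbacks with the optimal rate exist, but none is computable (Theorem 11).

One of the two modes in these plants is unactuated. The factoring result also holds for polytopic plants with a constant input matrix, when the feedback sees only the state (Corollary 10).

We then characterize the complexity of converting a linear dynamic controller, given with its decay estimate, into a static one (Theorem 13). Polynomial time is equivalent to P = PSPACE for general margins, and to P = NP for inverse-polynomial margins. It is achievable when both the margin and the number of modes are fixed.

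### 1.1 Organization and notation

Section 2 defines the controller classes and the size of a static feedback. Section 3 contains the results and their proofs, and Section 4 concludes.

**Notation:** The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm. The length of a word $w$ is $|w|$. The vector $[x]_p$ is obtained by truncating each entry of $x$ toward zero to $p$ binary places. Boolean circuits have fan-in at most two, and their inputs count as gates. P/poly is the class of languages with polynomial-size circuits, and PH is the polynomial hierarchy. For standard facts on these classes, see Arora and Barak (2009).

## 2. Preliminaries

### 2.1 Definitions and stabilizability notions

Let $\Sigma=\{0,\dots,M-1\}$ with $M\ge2$. A *plant* is a system
$$
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k), \tag{1}
$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and an arbitrary signal $\sigma:\mathbb N\to\Sigma$.

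**Definition 1.** We consider the following controllers.

1. A *static feedback* is a law $u(k)=\Phi(\sigma(k),x(k))$, with no regularity imposed on $\Phi$. It is *mode-independent* if it ignores its first argument. It is *homogeneous* if $\Phi(i,\alpha x)=\alpha\Phi(i,x)$ for all $\alpha\ge0$.
2. A *linear dynamic controller* has the form
$$
\xi(k+1)=F_{\sigma(k)}\xi(k)+G_{\sigma(k)}x(k),\qquad u(k)=H_{\sigma(k)}\xi(k)+J_{\sigma(k)}x(k).
$$
It is *mode-independent* if $H_i$ and $J_i$ do not depend on $i$.
3. A *delay law* is the special case $\xi(k+1)=Kx(k)$, $u(k)=\xi(k)$.

**Definition 2.** Write $\bar x=x$ for a static feedback and $\bar x=(x,\xi)$ for a dynamic controller. The controller *achieves* $(C,\gamma)$ if
$$
\|\bar x(k)\|\le C\gamma^k\|\bar x(0)\|
$$
for all initial states, signals and times. When $\gamma=1-\varepsilon$, we call $\varepsilon$ the *margin*. The *rate* of the controller is the infimum of the $\gamma$ achieved with some $C$. The controller is *stabilizing* if its rate is less than one.

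For linear dynamic controllers, memory can be removed by projecting an invariant set, an idea found in Shamma (1993). We record the version needed below.

**Lemma 3.** *Let a linear dynamic controller achieve $(C,\gamma)$ with $\gamma>0$, and let $\bar A_w$ be the closed-loop transition matrix along a word $w$. Then*
$$
U(\bar x)=\sup_w\gamma^{-|w|}\|\bar A_w\bar x\|,\qquad V(x)=\min_\xi U(x,\xi)
$$
*are norms lying between $\|\cdot\|$ and $C\|\cdot\|$, and*
$$
V\big(A_ix+B_i(H_i\xi+J_ix)\big)\le\gamma\,U(x,\xi)\qquad\text{for all }i,x,\xi. \tag{2}
$$
*In particular, a homogeneous static feedback achieves $(C,\gamma)$. It is mode-independent if the controller is.*

*Proof.* The empty word gives the lower bound on $U$, and the hypothesis gives the upper bound. Thus $U$ is a norm, and $V$ is its quotient norm. By definition $U(\bar A_i\bar x)\le\gamma U(\bar x)$, which implies (2). Choose a minimizer $\xi(x)$ with $\xi(\alpha x)=\alpha\xi(x)$ for all real $\alpha$. Then $\Phi(i,x)=H_i\xi(x)+J_ix$ contracts $V$ by the factor $\gamma$. ∎

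### 2.2 Complexity of a static feedback

**Definition 4.** A *digital feedback* consists of a precision $p$ and a Boolean circuit $\varphi$. The circuit maps a mode and a vector with $p$ binary places to a rational input vector. The feedback is
$$
\Phi(i,x)=\|x\|\,\varphi\big(i,[x/\|x\|]_p\big),\qquad \Phi(i,0)=0.
$$
Its *size* is the number of gates of $\varphi$.

Our lower bounds do not depend on this particular model, because they constrain the values of $\Phi$ directly. Each plant constructed below comes with *test states* $x_z$ and row vectors $c_z$, indexed by binary words $z$. These are rational and computable in time polynomial in $|z|$ and the size of the plant. They satisfy $\|x_z\|=1$, and $c_z=1$ when $m=1$.

**Definition 5.** Let $Z$ be a set of binary words and let $\chi:Z\to\{\pm1\}$. A static feedback *reveals* $\chi$ if there is $\alpha>0$ such that
$$
\chi(z)\,c_z\Phi(1,\alpha x_z)>\alpha/2\qquad\text{for all }z\in Z. \tag{3}
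$$

**Remark 6.** For a homogeneous feedback one can take $\alpha=1$, so a single evaluation of $\Phi$ gives $\chi(z)$. A digital feedback of size $S$ that reveals $\chi$ therefore yields a circuit that agrees with $\chi$ on $Z\cap\{0,1\}^\ell$. This circuit has size polynomial in $S$, $\ell$ and the size of the plant. The same holds for any homogeneous feedback with an $S$-bit description that can be evaluated on rational states in polynomial time. Examples are ReLU networks and laws defined by linear programs with rational data.

## 3. Main results

### 3.1 From automata to plants

All our plants work in rounds. First, the switching signal writes into the state a question, an answer, and a check on a certificate for that answer. The plant then erases the answer and asks the controller for it. Finally, the signal supplies a second certificate, and the state grows if this certificate contradicts the controller. A delay law simply repeats the erased answer, whereas a static feedback has to recompute it.

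A *linear automaton* is a finite directed graph with an initial node and a different final node. Its edges have labels in $\Sigma$. Edges leaving the same node have distinct labels, and no edge leaves the final node. Each node $q$ carries a space $\mathbb R^{d_q}$ with $d_q\ge1$, and each edge carries a rational matrix between the spaces at its ends. The *dimension* of the automaton is $\sum_qd_q$. A word is *accepted* if it labels a path from the initial to the final node. The automaton is *$c$-bounded*, with $c\ge1$, if the matrix product along every path has norm at most $c$.

A *writer* $W$ has initial space $\mathbb R$ and final space $\mathbb R^d\times\mathbb R^m$. Its product along an accepted word is a vector $W(w)=(v(w),g(w))$, where $v$ holds the question and $g$ the answer. A *tester* $T$ has initial space $\mathbb R^d\times\mathbb R^m$ and final space $\mathbb R$. Its products $T(w)$ are linear forms.

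**Lemma 7.** *From a writer, a tester and a rational $\gamma\in(0,1)$, one can build in polynomial time a plant of dimension $n\le3(\dim W+\dim T)$, a gain $K$, and a coordinate embedding $\iota:\mathbb R^d\to\mathbb R^n$ with the following properties.*

*(a) Suppose both automata are $c$-bounded and*
$$
|T(w')W(w)|\le1\qquad\text{for all accepted }w,w'. \tag{4}
$$
*Then the delay law with gain $K$ achieves $(nc^4,\gamma)$.*

*(b) Let $\chi:Z\to\{\pm1\}$ and $\rho>0$. For each $z\in Z$, let $w_z$ be accepted by both automata, and put $x_z=\iota v(w_z)$ and $\tau_z=4|w_z|+4$. Suppose that, for all $z\in Z$ and $u\in\mathbb R^m$,*
$$
\chi(z)c_zu\le\tfrac12\quad\Longrightarrow\quad T(w_z)\big(v(w_z),u\big)>(\rho/\gamma)^{\tau_z}. \tag{5}
$$
*Then every homogeneous static feedback of rate at most $\rho$ reveals $\chi$. If all the $w_z$ have the same length, every static feedback of rate less than $\rho$ reveals $\chi$.*

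*Proof.* In both automata, give each node $q$ a copy $\tilde q$ with the same space. Redirect to $\tilde q$ all edges entering $q$, and add an edge $\tilde q\to q$ with label 0 and the identity matrix. A word $w$ is now read as the word $w^\circ$ obtained by inserting a 0 after each letter.

Identify the final node of the tester with the initial node of the writer, and call this node $q_0$. Let $q_W$ be the final node of the writer and $q_T$ the initial node of the tester. Add a node $q_1$ with space $\mathbb R^d$, a node $q_2$ with space $\mathbb R^d\times\mathbb R^m$, and the following edges.

| Edge | Label | Map |
|---|---|---|
| $q_W\to q_1$ | every $i\in\Sigma$ | $(v,g)\mapsto v$ |
| $q_1\to q_2$ | 1 | $v\mapsto(v,0)$ |
| $q_2\to\tilde q_T$ | 1 | identity |

The state space is the direct sum of the node spaces, which we call blocks. The matrix $A_i$ moves each block along its outgoing edge with label $i$ and multiplies the result by $\gamma$. A block with no such edge is sent to zero. Let $B_1u$ be the vector $\gamma(0,u)$ in block $q_2$, and let $B_i=0$ for $i\ne1$. Let $Kx=\gamma g$, where $(v,g)$ is block $q_W$ of $x$. Finally, $\iota$ is the inclusion of block $q_1$, and $e$ is the vector $1$ in block $q_0$.

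(a) Regard the controller state $\xi$ as part of block $q_1$. The closed loop is then described by the same graph, with identity matrices on $q_W\to q_1$ and $q_1\to q_2$. An initial state supported in one block follows a single path, for as long as it is not sent to zero.

Cut this path at each arrival at $q_0$ from the tester. Apart from powers of $\gamma$, each complete piece contributes a scalar $T(w')W(w)$ of modulus at most one. The first and last pieces each contribute a matrix of norm at most $c^2$. Summing over at most $n$ initial blocks proves (a).

(b) Fix a static feedback. Start from $\alpha e$ with $\alpha>0$ and apply the switching word
$$
w_z^\circ\;0110\;w_z^\circ,
$$
which has length $\tau_z$. Inputs enter only in mode 1 and only in block $q_2$, and mode 0 clears that block. Hence the only input with a lasting effect is the one applied at the first 1 of $0110$. The state at that moment is exactly $\alpha'x_z$, where $\alpha'=\alpha\gamma^{2|w_z|+1}$. The round therefore ends at
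$$
\alpha\gamma^{\tau_z}\,T(w_z)\big(v(w_z),u\big)\,e,\qquad u=\Phi(1,\alpha'x_z)/\alpha'.
$$
If $z$ violates (3) at scale $\alpha'$, then by (5) the round multiplies the state by more than $\rho^{\tau_z}$.

Suppose $\Phi$ is homogeneous and does not reveal $\chi$. Then some $z$ violates (3) at every scale, with the same multiplier. Repeating its round shows that the rate exceeds $\rho$.

Suppose instead that all $w_z$ have the same length, so that $\alpha'$ does not depend on $z$. If $\Phi$ does not reveal $\chi$, a violating $z$ can be chosen anew at each round. Starting from $e$, this gives $\|x(k)\|\ge\rho^k$ for infinitely many $k$. The rate is then at least $\rho$. ∎

### 3.2 Inverse-polynomial and constant margins

A *verifier* is a Boolean circuit whose inputs are a question $z\in\{0,1\}^\ell$, an answer $b\in\{\pm1\}$ and a certificate $y$. It is *consistent* if no question is accepted with both answers. In that case, let $Z$ be the set of questions accepted with some $(b,y)$, and let $\chi(z)$ be the accepted answer. This is the finite version of a disjoint NP pair (Grollmann and Selman, 1988).

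**Theorem 8.** *From a consistent verifier with $s$ gates one can construct the following rational plants and delay laws.*

*(A) In time polynomial in $s$: a plant with two modes and one input, and a delay law achieving $(C,1-\varepsilon)$ with $C$ polynomial in $s$ and $1/\varepsilon=O(s)$. Every stabilizing static feedback for this plant reveals $\chi$.*

*(B) In time $2^{O(\sqrt s)}$: a plant with $n,m,M\le2^{O(\sqrt s)}$, and a delay law achieving $(C,1/2)$ with $C\le2^{O(\sqrt s)}$. Every static feedback of rate less than 2 for this plant reveals $\chi$.*

The proof checks a computation in one pass by fingerprinting, as Condon (1993) does for matrix products. It uses the following result of Alon et al. (1992). Given $R$ and $\delta\in(0,1)$, one can construct, in time polynomial in $R/\delta$, vectors $r_1,\dots,r_d\in\mathbb F_2^R$ such that $|\sum_j(-1)^{r_j\cdot t}|\le\delta d$ for every nonzero $t\in\mathbb F_2^R$.

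*Proof.* Put $h(t)=((-1)^{r_j\cdot t})_{j\le d}$ and $\langle v,v'\rangle=v^\top v'/d$. Then $\langle h(t),h(t')\rangle$ equals 1 if $t=t'$, and has modulus at most $\delta$ otherwise.

A *trace* $a\in\{0,1\}^{2s}$ assigns two bits to each gate. They are the values claimed for its incoming wires, except that for an input gate the first bit is the value of the gate. A trace thus gives a claimed value to every gate, and in particular a question $z(a)$ and an answer $b(a)$.

Define a defect vector $D(a)\in\mathbb F_2^{2s+1}$ as follows. For each wire, one entry is the sum of the bit claimed for the wire and the claimed value of its source. A further entry is one plus the claimed output, and unused entries are zero. Then $D(a)=0$ exactly when $a$ describes an accepting evaluation. With $R=\ell+4s+2$, let
$$
v(a)=h\big(z(a),D(a),0\big),\qquad v'(a)=h\big(z(a),0,D(a)\big).
$$
The arguments of $v(a)$ and $v'(a')$ coincide only if both traces are accepting and have the same question. By consistency, $\eta=\langle v'(a'),v(a)\rangle$ therefore satisfies
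$$
|\eta|\le\delta,\qquad\text{or}\qquad \eta=1\ \text{ and }\ b(a)=b(a'). \tag{6}
$$

The vectors $z(a)$ and $D(a)$ are sums of terms that each depend on the two bits of one gate. So $b(a)$ and all coordinates of $v(a)$ and $v'(a)$ are products of signs, one for each gate. Read $a$ as a word of $N=\lceil2s/\mu\rceil$ letters with $\mu$ bits each, ignoring surplus bits, and let $M=2^\mu$. These products are then accumulated by diagonal sign matrices. A node only needs to record the position in the word and at most one bit of an unfinished gate.

The writers below apply such matrices to the all-ones vector. The testers apply them to $(v,u)$ and finish with a fixed row. All have dimension $O(Nd)$. For $z\in Z$, let $w_z$ be an accepting trace with question $z$. Then $v(w_z)=v'(w_z)=h(z,0,0)$, so the test state $x_z=\iota h(z,0,0)$ is computable from $z$ alone. All rounds have length $\tau=4N+4$.

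(A) Take $\mu=1$, $\delta=1/8$ and
$$
W(a)=\big(v(a),b(a)\big),\qquad T(a')(v,u)=\tfrac85\langle v'(a'),v\rangle-\tfrac45b(a')u.
$$
Both automata are 3-bounded. We have $T(a')W(a)=\frac85\eta-\frac45b(a)b(a')$, so (6) implies (4). If $\chi(z)u\le1/2$, then
$$
T(w_z)(v(w_z),u)=\tfrac85-\tfrac45\chi(z)u\ge\tfrac65.
$$
Choose $\gamma=1-1/(10\tau)$, so that $\gamma^{-\tau}\le10/9$. Then (5) holds with $\rho=1$, and Lemma 7 applies.

(B) Take $\mu=\lceil\sqrt s\rceil$, $\Gamma=4^{\tau+1}$, $\delta=1/(2\Gamma)$, $m=d$ and
$$
W(a)=\big(v(a),b(a)v(a)\big),\qquad T(a')(v,u)=\Gamma\,\langle v'(a'),v-b(a')u\rangle.
$$
Both automata are $2\Gamma$-bounded, and $\Gamma,d\le2^{O(\sqrt s)}$. Now $T(a')W(a)=\Gamma\eta\,(1-b(a)b(a'))$, so (6) again implies (4). Let $c_z=h(z,0,0)^\top/d$. If $\chi(z)c_zu\le1/2$, then $T(w_z)(v(w_z),u)\ge\Gamma/2>4^\tau$. Lemma 7 applies with $\gamma=1/2$ and $\rho=2$. ∎

**Corollary 9 (Factoring).** *For each $\ell$ one can construct, in time polynomial in $\ell$, a plant with two modes and one input that a delay law stabilizes with inverse-polynomial margin, and that has the following property. One evaluation of any homogeneous static stabilizer gives any chosen bit of the least prime factor of any $\ell$-bit integer greater than one. Hence these plants have no digital stabilizers of polynomial size, unless factoring has polynomial-size circuits.*

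*Proof.* Let the question consist of the integer and a bit position. The verifier checks that $y$ is a list of primes whose product is the integer, and that $b$ encodes the requested bit of the least of them. It is consistent by unique factorization. It has polynomial size because primality is in P (Agrawal et al., 2004). Apply Theorem 8(A) and Remark 6. ∎

In Lemma 7, the unactuated mode prevents a static feedback from storing the answer inside the plant. Polytopic uncertainty can play the same role.

**Corollary 10 (Constant input matrix).** *For feedbacks $u=\Phi(x)$, Theorem 8(A) also holds with a plant $x(k+1)=A(k)x(k)+Bu(k)$, where $B$ is a constant column and $A(k)$ varies arbitrarily in the convex hull of three matrices.*

*Proof.* Start from the plant of Theorem 8(A). Call the last coordinate of block $q_2$ the *slot*, let $e_*$ be its unit vector, and set $B=\gamma e_*$. Introduce a third label, 2. Change the label of $q_2\to\tilde q_T$ to 2, and let $q_W\to q_1$ carry all three labels. Finally, add $e_*K$ to $A_0$ and subtract it from $A_1$.

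Consider the closed loop with the delay law, omitting powers of $\gamma$. A vector $(v,g)$ leaving $q_W$ moves to $q_1$, and a second vector $(0,\pm g)$ may appear at $q_2$. The second vector reaches $q_T$ only if the next two modes are $2,0$, and these modes send the first vector to zero. Thus at most one vector reaches $q_T$, and it equals $(v,g)$ or $(0,\pm g)$. Since $|T(a')(0,\pm1)|=4/5$, the proof of Lemma 7(a) still applies. The resulting bound extends to the convex hull by convexity of the norm.

Now suppose that $\Phi$ does not reveal $\chi$. Begin a round with a violating $z$, as in Lemma 7(b). Modes 0 and 1 overwrite the slot without reading it, so block $q_W$ is reached with the value $\alpha''W(w_z)$, where $\alpha''=\alpha\gamma^{2|w_z|}$. Let $u_0$ be the input at that time. By choosing a convex combination of $A_0$ and $A_1$, the next value of the slot can be made any point of $\gamma[u_0-\alpha'',u_0+\alpha'']$.

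If $|u_0|\le\alpha''$, make the slot zero. The state is then exactly $\alpha'x_z$, and the word $120\,w_z^\circ$ completes the round as before. If $|u_0|>\alpha''$, give the slot a modulus larger than $2\gamma\alpha''$. Continue with $20\,(a')^\circ$, for a trace whose answer $b(a')$ is opposite in sign to the slot.

In both cases the coordinate at $q_0$ is multiplied by at least $\frac65\gamma^\tau>1$, and all other coordinates except the slot end at zero. Iterating shows that $\Phi$ is not stabilizing. ∎

### 3.3 Fixed dimension

So far the dimension grows with the computation to be checked. We now let the switching signal carry the whole computation.

**Theorem 11.** *The plants below are rational and have two modes and one input.*

*(A) There are a plant and a constant $C$ such that:*

- *a delay law achieves $(C,1/2)$, and so does a mode-independent homogeneous static feedback;*
- *no controller of any kind has rate less than $1/2$;*
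- *if $\Phi$ is a homogeneous static feedback of rate $1/2$, then no algorithm computes $\Phi(1,x)$ to within $1/2$ for all rational $x$ with $\|x\|=1$.*

*(B) Let $\chi:\{0,1\}^*\to\{\pm1\}$ be computable in polynomial space. There are constants $n$ and $C$ such that, for each $\ell\ge1$, one can construct in time polynomial in $\ell$ a plant of dimension $n$, a rational $\varepsilon\in(0,1/2]$, and a delay law achieving $(C,1-\varepsilon)$. Every stabilizing static feedback for this plant reveals $\chi$ on $\{0,1\}^\ell$.*

We use deterministic *counter machines*. Such a machine has finitely many states, $r\ge1$ counters that start at zero, and a one-way input $z{\dashv}$, where $\dashv$ is an end marker. At each step it sees which counters are zero and, if it is in a reading state, consumes one input symbol. It then changes state and changes each counter by at most one, never going below zero. There are two halting states, with outputs $\pm1$. The state records whether $\dashv$ has been read. No reading occurs after that event, and no halting before it.

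These machines compute every partial computable function from binary words to $\{\pm1\}$. They simulate a halting Turing computation that uses space $S\ge|z|$ in $2^{O(S)}$ steps (Minsky, 1967; Fischer et al., 1968). Detecting a mismatch through a squared difference is a standard device for weighted automata; see Blondel and Canterini (2003). The additional feature needed here is inequality (7), whose right-hand side depends on only one of the two transcripts.

*Proof.* Fix a counter machine computing a function $\chi$ with domain $Z$. Fix a rational $\lambda\in[1/2,1)$ and put $\theta=1-\lambda$.

*Step 1: transcripts.* A *transcript* is a binary word
$$
w=0\,R_0R_1\cdots R_{J-1}\,1^k0,\qquad R_j=1^{a_{j1}}0\cdots1^{a_{jr}}0\,s_j.
$$
The record $R_j$ claims that the counters before step $j$ equal $a_j\in\mathbb N^r$. The two bits $s_j$ name an input symbol, which is ignored outside reading states. A finite automaton tracks the state that the machine would have if the claims were true. The records must end exactly when this state is halting, and the final $1^k0$ is padding.

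The finite automaton determines the consumed input $z(w){\dashv}$, the output $b(w)$, and the counter increments $\Delta_j$. Put $\hat a_0=0$ and $\hat a_{j+1}=a_j+\Delta_j\in\mathbb N^r$. The transcript is *genuine* if $a_j=\hat a_j$ for all $j<J$. A genuine transcript describes the actual run on $z(w)$, so $b(w)=\chi(z(w))$.

Let $\nu(w)$ be the total length of the records, and define
$$
E(w)=\frac\theta r\sum_{j<J}\lambda^j\sum_{i=1}^r\big(\lambda^{a_{ji}}-\lambda^{\hat a_{ji}}\big)^2\in[0,1],\qquad
\kappa(w)=\frac{\theta^3}{1152\,r}\,\lambda^{2\nu(w)}\,16^{-|z(w)|}.
$$
Encode inputs by numbers $\pi(z)\in[0,1]$. The empty word has code 0, and appending a bit $t$ replaces $\pi$ by $(\pi+1+t)/4$. In base four, $\pi(z)$ has $|z|$ digits from $\{1,2\}$, followed by zeros.

*Step 2: conflicting transcripts.* We claim that if $b(w)\ne b(w')$, then
$$
E(w)+E(w')+\big(\pi(z(w))-\pi(z(w'))\big)^2\ge8\kappa(w'). \tag{7}
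$$

Suppose first that $z(w)\ne z(w')$. The two codes first differ at a digit position $k\le|z(w')|+1$. Their distance is then at least $4^{-k}/3\ge4^{-|z(w')|}/12$, which gives (7).

Suppose now that the inputs agree. An entry with $a_{ji}\ne\hat a_{ji}$ contributes at least
$$
\frac{\theta^3}r\,\lambda^{\,j+2\min(a_{ji},\hat a_{ji})}
$$
to $E$. It suffices to find such an entry, in either transcript, for which the exponent is at most $2\nu(w')$. If $w'$ is not genuine, any faulty entry of $w'$ will do.

If $w'$ is genuine, then $w$ is not, because the machine is deterministic. Let $j$ be the first faulty record of $w$. Before this record, $w$ follows the actual run, and that run has not halted by step $j$. Hence $w'$ also has a record $j$, and its counter values are the values $\hat a_j$ of $w$. Therefore $j+2\hat a_{ji}\le2\nu(w')$, and (7) follows.

*Step 3: linear realization.* Introduce registers $\zeta_i,\hat\zeta_i,\omega,\pi,\kappa$, with initial values $1,1,1,0,\theta^3/(1152r)$, and an accumulator $E$ with initial value 0. They are updated as follows.

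- Each letter of a record multiplies $\kappa$ by $\lambda^2$.
- Each 1 in the $i$th counter field multiplies $\zeta_i$ by $\lambda$.
- The last letter of record $j$ adds $\frac\theta r\omega\sum_i(\zeta_i-\hat\zeta_i)^2$ to $E$. It then sets $\hat\zeta_i\leftarrow\lambda^{\Delta_{ji}}\zeta_i$, $\zeta_i\leftarrow1$ and $\omega\leftarrow\lambda\omega$. If an input bit is consumed, it also updates $\pi$ and divides $\kappa$ by 16.

At the end of a transcript, $E$, $\kappa$ and $\pi$ have the values defined in Step 1. The register updates are affine. Hence the vector $Y$ formed by $E$ and all monomials of degree at most three in the registers, including the constant 1, is updated linearly.

The resulting matrix products are bounded uniformly in $\lambda$. Along any path, each register becomes an affine function of the starting registers whose absolute coefficients sum to at most 2. The corresponding sum for a monomial is at most 8. The increments of $E$ along the path, numbered $k=0,1,\dots$, have coefficient sums at most $16\theta\lambda^k$. Thus every product has norm at most 17.

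Both automata accept exactly the transcripts. The writer creates the initial vector $Y_0$ at the first letter. At the last letter it outputs
$$
v(w)=(1,\pi,\pi^2,E),\qquad g(w)=b(w).
$$
The tester maps $(v,u)\in\mathbb R^5$ to $(v,u)\otimes Y_0$ and updates the five copies in parallel. With primes denoting the quantities of $w'$, it outputs
$$
T(w')(v,u)=v_1-\tfrac14\big(v_4+E'v_1+v_3-2\pi'v_2+\pi'^2v_1\big)+\kappa'(v_1-b'u).
$$
This is a linear form in $(v,u)\otimes Y$ of norm at most $9/2$. So both automata are 77-bounded, and their dimensions depend only on the machine.

By (7),
$$
T(w')W(w)=1-\tfrac14\big(E+E'+(\pi-\pi')^2\big)+\kappa'(1-bb')\in[\tfrac14,1],
$$
which proves (4). For $z\in Z$, let $w_z$ be a genuine transcript with input $z$. Then
$$
x_z=\iota\big(1,\pi(z),\pi(z)^2,0\big),\qquad T(w_z)(v(w_z),u)=1+\kappa(w_z)\big(1-\chi(z)u\big). \tag{8}
$$
The formula for $x_z$ makes sense for every binary word $z$.

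*Step 4: proof of (A).* Let $\chi(z)$ be the negative of the output of the $z$th machine on input $z$, whenever that machine halts. This partial computable function has no total computable extension. Take $\lambda=\gamma=1/2$. Lemma 7(a) and Lemma 3 give the first assertion.

Under the signal $00\,10\,10\,10\cdots$, the trajectory from $e$ stays in the first counter field of the writer, and all inputs are erased. The coordinate of the constant monomial equals $2^{-k}$ whatever the inputs are. This gives the second assertion.

By (8), condition (5) holds with $\rho=1/2$. Every homogeneous static feedback of rate $1/2$ thus satisfies $\chi(z)\Phi(1,x_z)>1/2$ on $Z$. The sign of an approximation of $\Phi(1,x_z)$ to within $1/2$ would give a total computable extension of $\chi$. This proves the third assertion.

*Step 5: proof of (B).* Choose $Q=2^{\mathrm{poly}(\ell)}\ge16^\ell$ such that every $z\in\{0,1\}^\ell$ has a genuine transcript of length at most $Q$. Pad these transcripts to length exactly $Q$, so that $\tau=4Q+4$. Take $\theta=1/Q$. Since $\lambda^{2Q}\ge1/16$,
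$$
\kappa(w_z)\ge\kappa_0:=\frac1{18432\,r\,Q^4}.
$$
Let $\varepsilon=\kappa_0/(4\tau)$ and $\gamma=1-\varepsilon$. Then
$$
\gamma^{-\tau}\le(1-\kappa_0/4)^{-1}<1+\kappa_0/2.
$$
By (8), condition (5) holds with $\rho=1$, and Lemma 7 applies with $C=77^4n$. All entries of the plant have $O(\log Q)$ bits. ∎

For piecewise linear feedbacks, this yields a lower bound that needs no complexity assumption. The class below includes polyhedral partitions, as well as the gains selected by a minimum of quadratic forms in Della Rossa et al. (2024) and Alves Lima et al. (2025).

**Corollary 12 (Piecewise linear feedbacks).** *There are plants of fixed dimension, with two modes, one input and $O(\ell)$-bit rational entries, that are stabilized by delay laws and have the following property. Suppose a stabilizing static feedback uses, in mode 1, at most $P$ linear gains, selected by the signs of at most $P$ real polynomials of degree at most two. Then $P\ge(2^\ell-1)/12$.*

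*Proof.* Apply Theorem 11(B) to $\chi(z)=(-1)^{z_1}$, for which one can take $Q=2^{O(\ell)}$. The first bit $z_1$ determines the least significant digit of $\pi(z)$. Hence $\chi$ alternates when the $2^\ell$ words are ordered by their codes.

Let $\alpha$ be as in (3), and restrict the feedback to the curve $t\mapsto\alpha\iota(1,t,t^2,0)$. The gains become polynomials of degree at most two, and the selectors become polynomials of degree at most four. Those that are not identically zero have at most $6P$ real roots in total. These roots divide the line into at most $12P+1$ points and open intervals, on each of which the feedback has constant sign. By alternation, the $2^\ell$ codes lie in different pieces. ∎

### 3.4 The complexity of removing memory

We define *memory elimination* as the following problem. An instance consists of a rational plant, a rational linear dynamic controller, an integer $C\ge2$ and a rational $\varepsilon\in(0,1/2]$. All are written in binary, with total length $L$. It is promised that the controller achieves $(C,1-\varepsilon)$. A solution is a stabilizing digital feedback, which must be mode-independent if the controller is.

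**Theorem 13.**

*(A) Memory elimination is solvable in time polynomial in $L$ if and only if* P = PSPACE. *Solutions of size polynomial in $L$ always exist if and only if* PSPACE ⊆ P/poly.

*(B) It is solvable in time polynomial in $L$ and $1/\varepsilon$ if and only if* P = NP. *Solutions of size polynomial in $L$ and $1/\varepsilon$ always exist if* NP ⊆ P/poly, *and only if factoring has polynomial-size circuits.*

*(C) It is solvable in time $\mathrm{poly}(L)\,(2n)^{O(\varepsilon^{-1}\log M)}$.*

*The "only if" statements already hold for plants with two modes and one input, controlled by delay laws. Those in (A) hold in a fixed dimension.*

*Proof. Lower bounds.* For (A), apply Theorem 11(B) to a PSPACE-complete language and use Remark 6. The statement on factoring in (B) is Corollary 9.

For the remaining lower bound, we use a self-reduction in the manner of Even et al. (1984). Given a satisfiable Boolean circuit, regard it as a verifier with an empty question, whose first variable is the answer. Build the instance of Theorem 8(A), which can be done whether or not the verifier is consistent. Run the supposed algorithm up to its time bound, and evaluate its output at the test state. Fix the first variable according to the resulting sign, or arbitrarily if no valid sign is obtained.

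If exactly one value of the variable extends to a satisfying assignment, the verifier is consistent and this value is found. If both values extend, either choice is correct. Repeating the procedure finds a satisfying assignment whenever one exists. Since the result can be checked, P = NP.

*Rounding.* All the upper bounds use the following observation. Let $\mathcal V\ge\|\cdot\|$ be positively homogeneous and $\Lambda$-Lipschitz. Choose $p$ with $2^p\ge8\Lambda(1+\max_i\|A_i\|)/\varepsilon$. Suppose that
$$
\mathcal V\big(A_i\hat x+B_i\varphi(i,\hat x)\big)\le(1-\varepsilon/4)\,\mathcal V(\hat x) \tag{9}
$$
for every mode $i$ and every unit vector $\hat x$ with $p$ binary places. For $\|x\|=1$, the associated digital feedback then satisfies
$$
\mathcal V\big(A_ix+B_i\Phi(i,x)\big)\le(1-\varepsilon/4)\,\mathcal V(x)+\varepsilon/8\le(1-\varepsilon/8)\,\mathcal V(x).
$$
By homogeneity, it is stabilizing. An algorithm can be converted into a circuit with polynomial overhead, so it suffices to compute inputs satisfying (9).

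From now on, let $\gamma=1-\varepsilon$ and $\beta=1-\varepsilon/2$. Note that $\gamma/\beta\le1-\varepsilon/2$.

*Upper bounds in (A) and (B).* Take $U$ and $V$ from Lemma 3, with $\beta$ in place of $\gamma$. Let $N=\lceil2/\varepsilon\rceil\lceil\log_2C\rceil$. Since $C(\gamma/\beta)^N\le1$, words longer than $N$ can be omitted from the definition of $U$.

Choose $p'\ge p$, polynomial in $L$, with $NC2^{-p'}\le\varepsilon/12$. Define $\tilde U$ as the same maximum over words of length at most $N$, but truncate to $p'$ places after each multiplication by $\beta^{-1}\bar A_i$. Each truncation error is amplified by at most $C$, so $|\tilde U-U|\le\varepsilon/12$.

Given $\hat x$, let $\xi$ be the lexicographically first minimizer of $\tilde U(\hat x,\cdot)$ among vectors with $p'$ binary places and norm at most $C$. An exact minimizer of $U(\hat x,\cdot)$ has norm at most $C$, and truncating it changes $U$ by at most $\varepsilon/12$. Therefore
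$$
U(\hat x,\xi)\le V(\hat x)+\varepsilon/4\le(1+\varepsilon/4)V(\hat x).
$$
By (2), the input $\varphi(i,\hat x)=H_i\xi+J_i\hat x$ satisfies (9) with $\mathcal V=V$.

It remains to compute $\xi$. Under the promise, all vectors involved have norm at most $C^2+1$, and we discard any run that exceeds this bound. A lower bound on $\tilde U$ is verified by guessing the word one letter at a time. This is a nondeterministic polynomial-space computation, so it lies in PSPACE by Savitch's theorem. It lies in NP when $N$ is supplied in unary. The bits of $\xi$ are therefore computable in PSPACE in the first case, and in PH in the second. Since P = NP implies PH = P, and NP ⊆ P/poly implies PH ⊆ P/poly, all four upper bounds follow.

*Proof of (C).* We combine finite input trees, as in Alves Lima et al. (2025), with the determinant exchange argument of Awerbuch and Kleinberg (2008). Now take $V$ from Lemma 3 with the factor $\gamma$, and let $N=\lceil2/\varepsilon\rceil\lceil\log_2(4n)\rceil$.

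We maintain a rational matrix $S$, initially the identity, such that $\|Sx\|\le V(x)$ for all $x$ and $|\det S|\ge1$. Its rows have 1-norm at most $C$. Hence $|\det S|\le C^n$, and the columns $x^1,\dots,x^n$ of $S^{-1}$ have norm at most $C^{n-1}$. Define
$$
V_0(x)=\|Sx\|,\qquad V_j(x)=\max\Big\{\frac{\|x\|}{4n},\ \frac1\beta\min_u\max_iV_{j-1}(A_ix+B_iu)\Big\},
$$
exchanging the inner minimum and maximum in the mode-dependent case. By induction, $V_j\le\max\{1/(4n),(\gamma/\beta)^j\}\,V$. In particular, $V_j\le V$ and $V_N\le V/(4n)$.

Each $V_j$ with $j\le N$ is a polyhedral norm. Unrolling the recursion expresses it as a linear program of size $\mathrm{poly}(L,M^N)$. Solving this program and its dual gives the value, an optimal first input and a subgradient.

Suppose that $V_N(x^j)>1/n$ for some $j$. Take a subgradient $\psi$ at $x^j$, written as a row, so that $\psi x^j=V_N(x^j)$ and $|\psi x|\le V_N(x)$ for all $x$. Replace row $j$ of $S$ by a truncation $\psi'$ of $2n\psi$ whose error in 1-norm is at most $C^{-n}/2$. Then
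$$
|\psi'x|\le\tfrac12V(x)+\tfrac12\|x\|\le V(x),
$$
and the determinant is multiplied by $\psi'x^j>3/2$. The entries of $S$ keep polynomial length, and the process stops after $O(n\log C)$ replacements. At that point $V_N(x)\le\sum_j|(Sx)_j|/n\le V_0(x)$.

Let $\mathcal V=4n\min_{1\le j\le N}V_j$. It dominates $\|\cdot\|$ and is $4nC$-Lipschitz. At $\hat x$, choose a minimizing index $j$ and an optimal first input for $V_j$. Every successor $x^+$ satisfies
$$
\mathcal V(x^+)\le4nV_{j-1}(x^+)\le\beta\,\mathcal V(\hat x),
$$
where the case $j=1$ uses $V_N\le V_0$. This gives (9). The total time is $\mathrm{poly}(L,M^N)$, which is the stated bound. ∎

**Remark 14.** The exponent in (C) has the same form as the one obtained by Blondel and Nesterov (2005) for approximating the joint spectral radius. It explains why the margins of our two-mode families must tend to zero. With many modes, Theorem 8(B) gives an obstruction even at a constant margin. To see this, let the verifier check one bit of a preimage under an injective map. If the resulting plants always had digital feedbacks of polynomial size and rate below 2, then every injective map computed by $s$ gates could be inverted with $2^{O(\sqrt s)}$ gates.

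Likewise, Theorem 11(A) is specific to the optimal rate. Applying (C) to a rescaled plant gives digital feedbacks with rates arbitrarily close to $1/2$. The proof of Theorem 11(A) also uses homogeneity, and we make no computability claim about non-homogeneous feedbacks.

## 4. Conclusion

Under arbitrary switching, memory does not enlarge the class of linear plants that can be stabilized by state feedback, but it can change the complexity of the controller drastically. One stored number can take the place of a computation as hard as factoring, or as hard as PSPACE when the margin is exponentially small. At the optimal rate, it can take the place of a homogeneous feedback that no algorithm evaluates. No synthesis method can avoid these bounds, since they apply to the feedback maps themselves.

Our plants are built for the purpose, and we have not tried to minimize their dimension. It remains open how small the dimension in Theorem 11 can be, and whether the gap between factoring and NP in the size statement of Theorem 13(B) can be closed. It would also be useful to identify structured classes of plants for which memory can be removed cheaply at every margin.
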